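# THE RESOLUTION LIMIT OF LEARNING FROM THE BEST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Iteratively learning from the best (ILFB) repeatedly refits a model to the samples of lowest loss. On mixtures of Gaussians with covariance $\sigma^2I_d$, its known error bound is $O(\sigma\sqrt d)$. We determine how far this can be improved, including the constant. Let $d\to\infty$ with $d^{1/2+c}\le n\le\exp(o(d^{1/3}))$ samples, and put
$$\ell=\sigma\left(\frac{d}{4\log(n/\sqrt d)}\right)^{1/4}.$$
Suppose a fixed fraction $\varepsilon\le 1/3$ of the samples comes from arbitrary other components. With a suitable selection size and initialization, ILFB reaches error at most $(\beta+o(1))\ell$, where $\beta<1$ solves $\beta e^{(1-\beta^2)/2}=\varepsilon/(1-\varepsilon)$. Conversely, on one two-component mixture, every fixed point of every rule that favors samples of smaller loss has error at least $(\beta-o(1))\ell$. This holds even if the rule is tuned with knowledge of the data and the truth. For a minority component of fixed weight, and rules that give no sample weight above $1/\lceil\sqrt d\log n\rceil$, we also find the exact critical separation. It is an explicit multiple of $\ell$.

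## 1 INTRODUCTION

Our starting point is Theorem 2 of *Iteratively Learning from the Best* (Shen & Sanghavi, 2018). It concerns the simplest instance of their framework: keep the $\tau n$ samples closest to the current estimate, average them, and repeat. The theorem gives local linear convergence to within $O(\sigma\sqrt d)$ of a component mean. The authors read its hypothesis as a separation of order $\sigma\sqrt{\log k}$ for $k$ equally weighted components, and they offer simulations as evidence that the guarantee is tight.

This leaves two questions. First, one good sample already has error about $\sigma\sqrt d$. Does ILFB do better? Second, a ball of that radius can contain every component. At what separation does ILFB actually tell them apart? We answer both, and allow the algorithm to change $\tau$ between rounds and to use soft weights.

**Main idea** The loss of a sample is roughly the squared distance from the estimate to the sample's component, plus a $\chi^2_d$ noise term. Selection therefore acts on the component means through a kernel, whose shape is the lower tail of $\chi^2_d$. Selecting fewer samples narrows the kernel, until sampling error takes over at about $\sqrt d$ samples. The width at that point is $\ell$.

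The difficulty in the lower bound is at this critical size. A sample then pulls the estimate toward itself strongly enough to change its own rank, so a fixed point can favor good samples by overfitting to them. We prove that the bias removed in this way is at most linear in the variance added. For $\varepsilon\le1/3$ the trade never pays.

### OUR RESULTS AND PAPER OUTLINE

Section 3 defines the model, the range of $n$, and the class of rules. All results are asymptotic in $d$, and the same samples are reused in every round.

**(1) A dominant component (Section 4):** For $\varepsilon\le1/3$, the best worst-case error among all fixed points of loss-based reweighting is $(\beta+o(1))\ell$, and ILFB attains it. For polynomial $n$, the bound $\sigma\sqrt d$ thus improves to order $\sigma(d/\log d)^{1/4}$ and no further.

**(2) A minority component (Section 5):** For weights capped at $1/\lceil\sqrt d\log n\rceil$, a component of fixed weight $w<1/2$ has critical separation $s_w\ell$, where $s_w\sim\sqrt{2\log(1/w)}$ as $w\to0$. Above it, ILFB started near the component stays near it. Below it, there is a mixture on which every such rule ends up no better than the plain average, even when started at the truth.

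## 2 RELATED WORK

**Iterative trimming** The ILFB update is the concentration step of Rousseeuw & Van Driessen (2006). Bhatia et al. (2015) and Shen & Sanghavi (2019) analyze it for regression, and Vainsencher et al. (2017) study soft weights. Yuan & Liang (2020) analyze the iterated trimmed mean for samples with a common mean and unequal covariances. For Gaussian mixtures, we know of no earlier improvement on the $\sigma\sqrt d$ bound.

**Robust mean estimation** Under arbitrary contamination, distance-based pruning and the geometric median can have error $\Omega(\varepsilon\sigma\sqrt d)$ (Diakonikolas et al., 2016; Lai et al., 2016). In our model the outliers also carry Gaussian noise, and Theorem 2 shows that this lower bound then fails for trimming. In the same model, Diakonikolas et al. (2025) obtain dimension-free error in polynomial time by combining Gaussian reweighting with spectral dimension reduction. Our lower bound therefore separates reweighting by loss from what efficient algorithms can do.

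**Separated mixtures** Separation of roughly $d^{1/4}\sigma$ suffices for distance-based clustering (Arora & Kannan, 2005; Dasgupta & Schulman, 2007). It is the familiar scale at which pairwise distances become informative. Spectral projection removes the dependence on $d$ (Vempala & Wang, 2004), and Regev & Vijayaraghavan (2017) identify $\sigma\sqrt{\log k}$ as the threshold for polynomial sample complexity. So the exponent $1/4$ is not new. What is new, to our knowledge, is a lower bound against all monotone reweightings, with the exact dependence on $n$, the exact constant and a matching algorithm.

**Others** The limiting map in our proofs is Gaussian mean shift (Cheng, 1995) on the component means. The constant $s_w$ is the classical bimodality threshold for two Gaussians (Robertson & Fryer, 1969). Huang et al. (2018) discuss flat-kernel mean shift at separation of order $\sigma\sqrt d$. Lederman et al. (2026) show that Lloyd's algorithm freezes in high dimensions, an effect related to the self-influence that Lemma 7 must control.

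## 3 LEARNING FROM THE BEST WITH GENERAL WEIGHTS

We observe $x_i=\mu_i+\sigma g_i$ for $i\in[n]$. The $g_i$ are independent $\mathcal N(0,I_d)$ vectors and the $\mu_i$ are deterministic. A sample is *good* if $\mu_i=\theta^\star$ and *bad* otherwise. The number of components is unrestricted. The loss is $f_\theta(x)=\|x-\theta\|^2$.

Throughout, $d\to\infty$ and, for a fixed $c>0$,
$$n\ge d^{1/2+c},\qquad \log n=o(d^{1/3}).\tag{1}$$
"With high probability" (w.h.p.) means with probability tending to one, uniformly over the allowed means.

---
**Algorithm 1** ILFB with selection size $h=\tau n$

1: **input:** samples, $h$, initial point $\theta_0$
2: **for** $t=0,1,\dots$ **do**
3: &emsp;let $S_t$ index the $h$ smallest values of $f_{\theta_t}(x_i)$
4: &emsp;$\theta_{t+1}\leftarrow h^{-1}\sum_{i\in S_t}x_i$

---

For a probability vector $a$, write $\theta_a=\sum_ia_ix_i$. Call $a$ *monotone at $\theta$* if $f_\theta(x_i)<f_\theta(x_j)$ implies $a_i\ge a_j$. Put $h_\star=\lceil\sqrt d\log n\rceil$. Our lower bounds concern two kinds of object.

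- A point $\theta$ is **self-consistent** if $\theta=\theta_a$ for some $a$ that is monotone at $\theta$.
- A **spread run** is a sequence $(\theta_t)$ in which each $\theta_{t+1}$ equals $\theta_a$ for some $a$ that is monotone at $\theta_t$ and has $\max_ia_i\le1/h_\star$.

**Comments** The weights may depend on the data, the round and $\theta^\star$. Self-consistent points include all fixed points of ILFB for every $\tau$, and hence all global minimizers of the trimmed loss. They also include the geometric median and the fixed points of mean shift with any nonincreasing radial weight function. The latter covers the radial Huber, Tukey and Welsch estimators at every bandwidth. ILFB with any schedule of sizes $h_t\ge h_\star$ gives a spread run.

## 4 ILFB FOR A DOMINANT COMPONENT

**Statistical setting** Fix $\varepsilon\in(0,1/2)$. At most $\varepsilon n$ samples are bad, and no separation is assumed. Let $\varphi(b)=be^{-b^2/2}$, and let $\beta=\beta(\varepsilon)\in(0,1)$ solve
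$$\varphi(\beta)=\frac{\varepsilon}{1-\varepsilon}\,\varphi(1).$$
Then $\beta\sim\varepsilon/\sqrt e$ as $\varepsilon\to0$. Also $\beta<1/3$ for $\varepsilon\le1/3$, because $\varphi(1/3)>0.315>\varphi(1)/2$.

**Theorem 1 (lower bound).** *Assume (1) and fix $\eta>0$. Let $\lfloor\varepsilon n\rfloor$ samples be bad, with a common mean at distance $(1+\beta)\ell$ from $\theta^\star$. There is $T=T(\varepsilon,\eta)$ such that w.h.p.:*

*(a) if $\varepsilon\le1/3$, every self-consistent $\theta$ satisfies $\|\theta-\theta^\star\|\ge(\beta-\eta)\ell$;*

*(b) every spread run, from any start, satisfies $\|\theta_t-\theta^\star\|\ge(\beta-\eta)\ell$ for all $t\ge T$.*

**Algorithm** To match this bound we run Algorithm 1 with $h=h_\star$. If no warm start is available, we use the following *medoid initialization*. Run $T$ rounds from each of the $n$ samples. Then take the output that centers the smallest ball containing more than half of the outputs.

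**Theorem 2 (ILFB attains the bound).** *Assume (1) and fix $\eta>0$. Let at most $\varepsilon n$ samples be bad, with arbitrary means. There is $T=T(\varepsilon,\eta)$ such that w.h.p. Algorithm 1 with $h=h_\star$ satisfies*
$$\|\theta_t-\theta^\star\|\le(\beta+\eta)\ell\qquad\text{for all }t\ge T$$
*in each of the following cases:*

*(a) simultaneously for all $\theta_0$ with $\|\theta_0-\theta^\star\|\le\ell$;*

*(b) $\theta_0$ is a good sample whose index is fixed in advance;*

*(c) $\varepsilon\le1/3$ and $\theta_0$ is the medoid initialization.*

The trimmed loss strictly decreases whenever the iterate moves, so ILFB reaches a self-consistent point after finitely many rounds. For $\varepsilon\le1/3$, the two theorems therefore identify the best worst-case error of self-consistent estimators as $(\beta+o(1))\ell$. In particular, soft weights gain nothing over hard selection, and it is optimal to keep only about $\sqrt d\log n$ samples.

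The proofs are in Appendices B and C.

## 5 ILFB FOR A MINORITY COMPONENT

**Statistical setting** Fix $w\in(0,1/2)$ and $s>0$. At least $wn$ samples are good, and every bad mean is at distance at least $s\ell$ from $\theta^\star$. The *two-component instance* has $\lceil wn\rceil$ good samples and one bad mean, at distance exactly $s\ell$.

Let $s_w$ be the unique solution in $(2,\infty)$ of
$$\frac s2\sqrt{s^2-4}-2\log\frac{s+\sqrt{s^2-4}}2=\log\frac{1-w}{w}.\tag{2}$$
For $s>s_w$, put $b_s=(s-\sqrt{s^2-4})/2$. Let $\beta_{w,s}$ be the unique root in $(0,b_s)$ of $w\varphi(b)=(1-w)\varphi(s-b)$.

**Theorem 3 (critical separation).** *Assume (1) and fix $\eta>0$. There is $T=T(w,s,\eta)$ such that w.h.p. the following hold for all $t\ge T$.*

*(a) Let $s<s_w$. On the two-component instance, every spread run, from any start, satisfies*
$$\|\theta_t-\theta^\star\|\ge((1-w)s-\eta)\ell.$$

*(b) Let $s>s_w$. On any allowed mixture, Algorithm 1 with $h=h_\star$ and $\|\theta_0-\theta^\star\|\le b_s\ell$ has error at most $(\beta_{w,s}+\eta)\ell$. On the two-component instance, every spread run has error at least $(\beta_{w,s}-\eta)\ell$.*

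The average of all samples in the two-component instance has error $((1-w)s+o(1))\ell$. Below the threshold, iterated selection thus gains nothing. For $w=1/k$ with $k$ large and fixed, the threshold is approximately
$$\sigma\sqrt{\log k}\cdot\left(\frac{d}{\log(n/\sqrt d)}\right)^{1/4}.$$

Since $\ell\gg\sigma\sqrt{\log n}$, conditions (C1) and (C2) in Theorem 2 of Shen & Sanghavi (2018) hold on this instance with $\theta_0=\theta^\star$ and any $\tau\in[h_\star/n,\,0.99w]$. Yet for $s<s_w$ the iterates end up closer to the other component. This does not contradict their bound, whose radius exceeds the separation. It shows that their conditions do not imply recovery of the component.

The proof is in Appendix D.

## 6 DISCUSSION

*(1)* Within the range (1), more data improves the best achievable error only through the factor $(\log(n/\sqrt d))^{-1/4}$. Dimension-free accuracy requires a step other than reweighting by loss, such as projection.

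*(2)* For $1/3<\varepsilon<1/2$ we obtain the exact constant only for spread runs. For unrestricted self-consistent points, our results place the worst-case constant between $\beta(1/3)$ and $\beta(\varepsilon)$.

*(3)* The proofs use $\sigma\sqrt{\log n}\ll\ell$. They do not cover $\log n$ of order $d^{1/3}$ or larger.

## A HELPFUL LEMMAS

Translate and rescale so that $\theta^\star=0$ and $\sigma=1$. Let $G$ be the $d\times n$ matrix with columns $g_i$. Set
$$L=\log\frac n{\sqrt d},\qquad H=\frac d{\ell^2}=2\sqrt{dL},\qquad \omega=\min\Big\{\frac{\ell}{\sqrt{\log n}},\,\log n\Big\},\qquad m=\Big\lceil \frac H\omega\Big\rceil .$$
By (1), we have $L\asymp\log n$, $\omega\to\infty$, $m\to\infty$ and $H=o(h_\star)$. Both $\log(n/m)$ and $\log(n/h_\star)$ equal $(1+o(1))L$.

We use the following union bound without further comment: for fixed vectors $u_1,\dots,u_n$, w.h.p. $|\langle g_i,u_i\rangle|\le2\sqrt{\log n}\,\|u_i\|=o(\ell)\|u_i\|$ for all $i$.

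**Lemma 4 (weighted noise).** *Let $\zeta=\ell\omega^{-3/4}$. W.h.p. the following hold.*

*(i) Every probability vector $a$ satisfies $\big|\|Ga\|-\sqrt d\|a\|\big|\le\zeta$.*

*(ii) For every $\theta$ and integer $k\ge1$, fewer than $2k$ indices have $|\langle g_i,\theta\rangle|>(\sqrt{d/k}+\zeta)\|\theta\|$.*

*(iii) For every probability vector $a$ with $H\|a\|^2\le1$, fewer than $2m$ indices have $|\langle g_i,Ga\rangle-da_i|>9\ell^2\omega^{-1/4}$.*

*Proof.* The matrix deviation inequality (Liaw et al., 2017) states that, for bounded $\mathcal T\subset\mathbb R^n$ and $Z\sim\mathcal N(0,I_n)$,
$$\mathbb E\sup_{a\in \mathcal T}\big|\|Ga\|-\sqrt d\|a\|\big|\le C\,\mathbb E\sup_{a\in \mathcal T}|\langle Z,a\rangle|.$$
For the simplex, the right side is $O(\sqrt{\log n})=O(\ell/\omega)$. Markov's inequality gives (i).

If (ii) failed, $k$ indices would violate it with the same sign. The uniform weights on them would contradict (i).

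For (iii), let $Q(a)=\|Ga\|^2-d\|a\|^2$. By (i), $|Q|\le3\ell^2\omega^{-1/4}$ on probability vectors of norm at most $\ell\sqrt{\omega/d}$. If $a'$ is uniform on $m$ indices, this bound applies to $a$, to $a'$ and to their midpoint. Hence
$$|\langle Ga',Ga\rangle-d\langle a',a\rangle|=\Big|2Q\Big(\frac{a+a'}2\Big)-\frac{Q(a)+Q(a')}2\Big|\le9\ell^2\omega^{-1/4}.$$
So there cannot be $m$ violations of one sign. ∎

**Lemma 5 (the selection kernel).** *Let $\nu$ be deterministic with $\|\nu\|^2/d\to\alpha\in\{0,1\}$. Put $F(y)=\mathbb P(\|g_1-\nu\|^2\le y)$ and $\lambda=(1+2\alpha)^{1/4}\ell$. Then $\log F$ is concave. If $\log(1/F(y_d))=(1+o(1))L$, then uniformly for bounded $z$,*
$$(\log F)'(y_d+2\lambda^2z)=\frac{1+o(1)}{2\lambda^2}.$$

*Proof.* The set $\{(g,y):\|g-\nu\|^2\le y\}$ is convex. Marginals of log-concave functions are log-concave (Prékopa's theorem), so $\log F$ is concave.

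Let $X=\|g_1-\nu\|^2$ and $V=2d+4\|\nu\|^2$. For $|t|\le1/4$,
$$\log\mathbb Ee^{t(X-\mathbb EX)}=-\frac d2\log(1-2t)+\frac{t\|\nu\|^2}{1-2t}-t\,\mathbb EX=\frac{Vt^2}2+O(d|t|^3).$$
Since $1\ll L\ll d$, the Gärtner–Ellis theorem at speed $L$ gives
$$I_d(r):=-L^{-1}\log F\big(\mathbb EX-r\sqrt{2VL}\big)\to r^2\qquad(r>0).$$
The functions $I_d$ are convex, so $I_d'(r)\to2r$ locally uniformly. The points $y_d+2\lambda^2z$ correspond to $r=1+o(1)$. At these points, $(\log F)'\sim2L/\sqrt{2VL}\sim1/(2\lambda^2)$. ∎

**Lemma 6 (Wellner, 1978).** *Let $F_N$ be the empirical distribution function of $N$ independent draws from a continuous $F$. If $k_N\to\infty$, then $F_N/F\to1$ in probability, uniformly on $\{y:NF(y)\ge k_N\}$.*

This statement is distribution-free, so $F$ may depend on $N$.

**The limiting map** For good fraction $w$ (equal to $1-\varepsilon$ in Section 4) and $D\ge0$, define
$$\psi_D(b)=\frac{D(1-w)e^{-(D-b)^2/2}}{we^{-b^2/2}+(1-w)e^{-(D-b)^2/2}}.$$
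Direct calculation gives
$$\psi_D'=\psi_D(D-\psi_D),\qquad \operatorname{sign}(\psi_D(b)-b)=\operatorname{sign}\big((1-w)\varphi(D-b)-w\varphi(b)\big).\tag{3}$$

We also use an elementary *iteration principle*. Suppose $\Psi$ is continuous and nondecreasing, with $\Psi(b)<b$ on $(b^\circ,R]$. If $b_0\le R$ and $b_{t+1}\le\Psi(b_t)+o(1)$ uniformly, then $b_t\le b^\circ+\eta$ for all $t$ beyond a bound independent of $d$. The reason is that $b-\Psi(b)$ has a positive minimum on $[b^\circ+\eta,R]$. Symmetrically, suppose $\Psi(b)>b$ on $[0,b^\circ)$, $b_0\ge0$ and $b_{t+1}\ge\Psi(b_t)-o(1)$. Then $b_t\ge b^\circ-\eta$ for all $t$ beyond such a bound.

## B PROOF OF THEOREM 1

### B.1 HOW MANY BAD SAMPLES ARE SELECTED

Fix $w\in(0,1)$, $D>0$ and a unit vector $u$. Let $\lceil wn\rceil$ means be $0$ and the rest $D\ell u$. For a probability vector $a$, put
$$b(a)=D\sum_{i\text{ bad}}a_i,\qquad v(a)=H\|a\|^2.$$
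These measure bias and variance. We have $\theta_a=b(a)\ell u+Ga$ and $\langle u,Ga\rangle=o(\ell)$. Lemma 4(i) therefore gives, uniformly in $a$,
$$\|\theta_a\|/\ell=\sqrt{b(a)^2+v(a)}+o(1).\tag{4}$$
Write $\bar\psi(b)=\psi_D(\min\{b,D/2\})$ and $p(b)=\bar\psi(b)/D$.

**Lemma 7.** *W.h.p. the following holds uniformly. Let $v(a)\le1$, and suppose that either (A) $a$ is monotone at $\theta_a$, or (B) $\max_ia_i\le1/h_\star$. Let $S$ consist of $k\ge H/\sqrt\omega$ samples of smallest loss at $\theta_a$. Put $B_i=Ha_i$ and $\bar B=k^{-1}\sum_{i\in S}B_i$. Then the fraction of bad samples in $S$ is at least*
$$p(b(a))\,(1-e\bar B)-o(1).$$

*Proof.* Write $b=b(a)$, $\xi_i=\|g_i\|^2$ and $Y_i=\xi_i+\|\mu_i-b\ell u\|^2$. Note that $m=o(k)$.

**Step I: the losses.** Expanding the square gives
$$f_{\theta_a}(x_i)=Y_i+\|Ga\|^2-2\langle g_i,Ga\rangle+2\langle g_i-Ga,\ \mu_i-b\ell u\rangle.$$
The last term is $o(\ell^2)$, because $\mu_i-b\ell u$ is a multiple of $u$ of length at most $D\ell$. By Lemma 4(iii), there is a deterministic $\rho\to0$, with $\rho>0$, such that
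$$\big|f_{\theta_a}(x_i)-\|Ga\|^2-(Y_i-2\ell^2B_i)\big|\le\rho\ell^2\tag{5}$$
for all but $2m$ indices. Call the indices satisfying (5) *regular*. Thus $2\ell^2B_i$ is the amount by which sample $i$ lowers its own loss.

**Step II: counting.** Let $N(y)=\#\{i:Y_i\le y\}$. We claim that, uniformly over $b\in[0,D]$, $z\in[0,2]$ and $y$ with $N(y)\ge m$,
$$N(y-2\ell^2z)\ge(1-o(1))e^{-z}N(y),\tag{6}$$
$$\#\{i\text{ bad}:Y_i\le y\}\ge(p(b)-o(1))N(y).\tag{7}$$

Let $F$ be the $\chi^2_d$ distribution function, and define $y_0$ by $nF(y_0)=m/2$. Since $Y_i\ge\xi_i$, w.h.p. $N(y)\ge m$ forces $y\ge y_0$.

Consider the half-line starting at $y_0-(D^2+4)\ell^2$. On it, Lemma 5 gives $nF\to\infty$ and $0\le(\log F)'\le(1+o(1))/(2\ell^2)$. By Lemma 6, at every argument $y'$ used above, the good and bad parts of $N(y')$ are respectively
$$(1+o(1))\,wnF(y'-b^2\ell^2)\quad\text{and}\quad(1+o(1))(1-w)nF(y'-(D-b)^2\ell^2).$$
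The derivative bound now gives (6). It also shows that the ratio of the bad part to the good part is at least
$$(1-o(1))\frac{1-w}w\exp\Big(-\frac{[(D-b)^2-b^2]_+}2\Big),$$
which is (7).

**Step III: the price of self-influence.** We may assume $e\bar B<1$. At most $k\bar B$ members of $S$ have $B_i>1$. Among the regular members with $B_i\le1$, choose $i$ with the largest $Y_i$. Then
$$N(Y_i)\ge k(1-\bar B)-2m\ge k/2.$$

Put $y=Y_i-2\ell^2B_i-3\rho\ell^2$ and $U=N(y)$. By (5) and $B_j\ge0$, every regular $j$ with $Y_j\le y$ has strictly smaller loss than $i$. All such $j$ belong to $S$, so $U\le k+2m$.

In case (A), these indices have $B_j\ge B_i$, so $(U-2m)B_i\le k\bar B$. In case (B), $B_i\le H/h_\star=o(1)$. In both cases,
$$UB_i\le k\bar B+o(k).$$
Combine this with (6) and the bound $e^z\le1+(e-1)z$ on $[0,1]$:
$$k(1-\bar B)-o(k)\le e^{B_i}U\le U+(e-1)k\bar B+o(k).$$
Hence $U\ge k(1-e\bar B)-o(k)$.

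By (6) we also have $U\ge k/6\ge m$, so (7) applies at $y$. Thus $S$ contains at least $(p(b)-o(1))U-2m$ bad samples. ∎

### B.2 PUTTING THINGS TOGETHER

Let $a'$ be monotone at $\theta_a$, with $v(a')\le1$. Order the samples by increasing loss, breaking ties by decreasing $a'_i$. Let $S_k$ be the first $k$ samples. Then
$$a'=\sum_k\pi_k\,\frac{\mathbf 1_{S_k}}k$$
for a probability vector $\pi$. Small sets carry little weight: by Cauchy–Schwarz,
$$\sum_{k<H/\sqrt\omega}\pi_k\le(H/\sqrt\omega)^{1/2}\|a'\|\le\omega^{-1/4}.$$

The $\pi$-average of $\bar B$ over the sets $S_k$ is exactly $H\langle a,a'\rangle$. Averaging Lemma 7 gives two conclusions. If $a$ is monotone at $\theta_a$ and $v(a)\le1$, then taking $a'=a$ yields
$$b(a)\ge\bar\psi(b(a))\,(1-e\,v(a))-o(1).\tag{8}$$
Along a spread run, let $b_t$ be the value of $b$ for the weights that produce $\theta_t$. Here $H\langle a,a'\rangle\le H/h_\star=o(1)$, so
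$$b_1\ge0,\qquad b_{t+1}\ge\bar\psi(b_t)-o(1)\quad(t\ge1).\tag{9}$$

Now take $w=1-\varepsilon$ and $D=1+\beta$. By (3), $\psi_D(\beta)=\beta<D/2$. On $[0,\beta]$ we therefore have $\bar\psi=\psi_D\le\beta$ and $\psi_D'\le\beta(D-\beta)=\beta$. It follows that
$$\beta-\beta(\beta-b)\le\bar\psi(b)\le\beta\qquad(0\le b\le\beta).\tag{10}$$
In particular, $\bar\psi(b)>b$ on $[0,\beta)$. Part (b) follows from (9), the iteration principle and (4).

For part (a), let $a$ be monotone at $\theta_a$, and write $b=b(a)$ and $v=v(a)$. If $v>1$ or $b\ge\beta$, then (4) suffices. Otherwise, (8) and (10) give $(1-\beta)(\beta-b)\le e\beta v+o(1)$. Since $\beta<1/3$,
$$\beta^2-b^2\le2\beta(\beta-b)\le\frac{2e\beta^2}{1-\beta}\,v+o(1)\le\frac e3\,v+o(1).$$
So $b^2+v\ge\beta^2-o(1)$, and (4) finishes the proof. ∎

## C PROOF OF THEOREM 2

### C.1 ONE UPDATE STEP

For $s\ge0$ and $b\in[0,1]$, let $\Psi_s(b)=\sup_{D\ge s}\psi_D(b)$. The supremum is attained, since $\psi_D(b)\to0$ as $D\to\infty$. By (3), the derivatives $\psi_D'$ are nonnegative and uniformly bounded on $[0,1]$. So $\Psi_s$ is continuous and nondecreasing.

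**Lemma 8.** *Suppose at least $wn$ means are $0$ and all others have norm at least $s\ell$. Let $\theta^+$ be the update of $\theta$ with $h=h_\star$. For each fixed $\eta>0$, w.h.p.:*

*(i) $\|\theta^+\|\le(\Psi_s(\|\theta\|/\ell)+\eta)\ell$ for all $\theta$ with $\|\theta\|\le\ell$;*

*(ii) $\|\theta^+\|\le(\Psi_0(0)+\eta)\,3^{1/4}\ell$ if $\theta$ is a good sample with a fixed index.*

*Proof.* (i) Let $S$ be the selected set. Put $b=\|\theta\|/\ell$, $r_i=\|\mu_i\|/\ell$ and $\xi_i=\|g_i\|^2$. By Lemma 4(i), the average of $g_i$ over $S$ has norm $o(\ell)$. It therefore suffices to bound the average of $r_i$ over $S$. The losses satisfy
$$f_\theta(x_i)=\xi_i-2\langle g_i,\theta\rangle+2\langle g_i,\mu_i\rangle+\|\mu_i-\theta\|^2.\tag{11}$$
Here $|\langle g_i,\mu_i\rangle|\le o(\ell^2)r_i$. Also $\|\mu_i-\theta\|^2\ge(r_i-b)^2\ell^2$, with equality for good samples. By Lemma 4(ii) with $k=\lceil\sqrt{Hh}\rceil$, all but $o(h)$ indices have $\langle g_i,\theta\rangle=o(\ell^2)$.

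**Step I: the threshold.** Define $y_\star$ by $nF(y_\star)=h$. For any fixed index set $A$, Lemma 5 and Chebyshev's inequality give, w.h.p.,
$$\#\{i\in A:\xi_i\le y_\star+2\ell^2z\}=h\,\frac{|A|}n\,e^z+o(h).\tag{12}$$
By monotonicity and a finite grid, this is uniform for $z$ bounded above.

Write the $h$-th smallest loss as $y_\star+2\ell^2z_0$. Applying (11) and (12) to the good samples shows that $z_0\le\log(2/w)+1$. It also shows that the good fraction of $S$ satisfies
$$\gamma_{\rm good}\ge we^{z_0-b^2/2}-o(1).$$

**Step II: distant components.** Average (11) over $S$. Every loss in $S$ is at most the threshold, so
$$\frac1h\sum_{i\in S}\big[(r_i-b)^2-o(1)r_i\big]\le O(1)+\frac1{h\ell^2}\sum_{i=1}^n(y_\star-\xi_i)_+.$$
The last term does not depend on $\theta$. Its expectation is $\frac n{h\ell^2}\int_0^{y_\star}F$, which is at most $3$ by Lemma 5 and concavity. So, outside an event of arbitrarily small probability, $h^{-1}\sum_Sr_i^2\le C$ for a constant $C$. For any $K$, the samples with $r_i>K$ then contribute at most $C/K$ to $h^{-1}\sum_Sr_i$.

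**Step III: nearby components.** Divide the bad samples with $r_i\le K$ into finitely many bins $r_i\in[D_j,D_j+\delta)$, where $D_j=s+j\delta$. Let bin $j$ contain $w_jn$ samples, so that $\sum_jw_j\le1-w$. By (11) and (12), the fraction of $S$ in bin $j$ satisfies
$$\gamma_j\le w_j\,e^{z_0-(D_j-b)^2/2+O_K(\delta)}+o(1).$$

Put $P=\Psi_s(b)$. The inequality $\psi_{D_j}(b)\le P$ gives
$$(1-w)(D_j-P)_+\,e^{-(D_j-b)^2/2}\le wPe^{-b^2/2}.$$
Consequently,
$$\frac1h\sum_{i\in S}r_i-P\le\sum_j\gamma_j(D_j-P)_+-\gamma_{\rm good}P+\delta+\frac CK\le O_K(\delta)+\frac CK+o(1).$$
Choosing $K$ large and then $\delta$ small proves (i).

(ii) Say $\theta=g_1$, and condition on $g_1$. W.h.p. $\|g_1\|^2=(1+o(1))d$, and $|\langle g_1,\mu_i\rangle|=o(\ell)\|\mu_i\|$ for all $i$. For $i\ne1$,
$$f_\theta(x_i)=\|g_i-g_1\|^2+2\langle g_i-g_1,\mu_i\rangle+\|\mu_i\|^2.$$
This has the form (11) with $\theta=0$ and with conditionally independent $\xi_i=\|g_i-g_1\|^2$. Lemma 5 applies with $\alpha=1$. Steps I–III therefore hold on the indices $i\ne1$, with $b=s=0$ and $3^{1/4}\ell$ in place of $\ell$. Sample 1 has $\mu_1=0$, and Lemma 4(i) still bounds the average noise. ∎

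### C.2 PUTTING THINGS TOGETHER

Take $w=1-\varepsilon$ and $s=0$.

(a) For $b\in(\beta,1]$ and every $D\ge0$,
$$\varepsilon\varphi(D-b)\le\varepsilon\varphi(1)=w\varphi(\beta)<w\varphi(b).$$
By (3), $\Psi_0(b)<b$ on $(\beta,1]$. Apply Lemma 8(i) and the iteration principle.

(b) We have $\psi_D(0)\le(\varepsilon/w)\varphi(D)\le e^{-1/2}$, and $3^{1/4}e^{-1/2}<0.8$. By Lemma 8(ii), $\|\theta_1\|\le\ell$ w.h.p. Part (a) then applies.

(c) Decrease $\eta$ so that $3(\beta+\eta)\le1$. By (b) and Markov's inequality, w.h.p. all but $o(n)$ of the good starts give an output of norm at most $(\beta+\eta)\ell$. These outputs form a majority. The medoid's ball therefore has radius at most $2(\beta+\eta)\ell$ and contains one of them. So the medoid has norm at most $\ell$, and part (a) applies. ∎

## D PROOF OF THEOREM 3

For $0<b\le s/2$, let
$$\Lambda_s(b)=\log\frac{\varphi(b)}{\varphi(s-b)}=\log\frac b{s-b}+\frac{s^2}2-sb .$$
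By (3), $b-\psi_s(b)$ has the sign of $\Lambda_s(b)-\log\frac{1-w}w$. Moreover,
$$\Lambda_s'(b)=s\Big(\frac1{b(s-b)}-1\Big).$$

For $s\le2$, the function $\Lambda_s$ increases to $\Lambda_s(s/2)=0$. For $s>2$, it increases from $-\infty$ up to $b=b_s$ and then decreases. Here $b_s(s-b_s)=1$ and $b_s<1$.

The maximum value is the left side of (2). It vanishes at $s=2$, has derivative $(s-b_s)-(s-b_s)^{-1}>0$ in $s$, and is asymptotic to $s^2/2$. So $s_w$ and $\beta_{w,s}$ are well defined, and $s_w\sim\sqrt{2\log(1/w)}$ as $w\to0$.

(a) Let $s<s_w$, and take $D=s$ in Appendix B. Then $\bar\psi(b)>b$ on $[0,s/2]$. Beyond $s/2$, the map $\bar\psi$ equals $(1-w)s>s/2$. Hence $\bar\psi(b)>b$ on $[0,(1-w)s)$. Apply (9), the iteration principle and (4).

(b) Let $s>s_w$. With $D=s$ we have $\bar\psi(b)>b$ on $[0,\beta_{w,s})$, and the same argument gives the lower bound.

For the upper bound, let $b\in(\beta_{w,s},b_s]$ and $D\ge s$. Then $D-b\ge s-b>1$. Since $\varphi$ decreases on $[1,\infty)$,
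$$(1-w)\varphi(D-b)\le(1-w)\varphi(s-b)<w\varphi(b).$$
So $\Psi_s(b)<b$ on $(\beta_{w,s},b_s]$. Lemma 8(i) and the iteration principle finish the proof. ∎
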